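\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\textsc{sample}}
\newcommand{\cardest}{\textsc{cardapprox}}

\title{\textbf{Set cardinality estimation\\ through a potential function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Bressan,
Peserico and Pretto on estimating the cardinality of a set from uniform random
samples. Markov's inequality, applied to a potential function when their
algorithm halts, bounds both tails of the estimate. The bound on the number of
samples then needs no probability: it holds in every run that returns an
accurate estimate.
\end{abstract}
\vspace*{20pt}

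Counting repeated samples is a classical way to estimate the size of a
population (see~\cite{Schnabel} and~\cite{Goodman}). Bressan, Peserico and
Pretto~\cite{BPP15} proved explicit guarantees for the version that stops at the
$k$-th repeat. They bound the error through Freedman's martingale
inequality~\cite{Freedman75}, with an additional hitting-time argument for the
upper tail (see also~\cite{BPP18}), and they bound the number of samples through
a Chernoff bound on an auxiliary family of independent variables. This note
obtains the same guarantees without any of these steps. The potential we use is
the standard exponential supermartingale behind bounds such as those
of~\cite{Freedman73} (see e.g.~\cite[Appendix~B]{VNG}), and its parameter is
chosen as in the usual tail bound for a gamma variable (see
e.g.~\cite[Lemma~4]{Huber}, where a coin's bias is estimated by waiting for $k$
heads). The simplification comes from two observations. First, the number of
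repeats at halting time is a constant, so the final potential depends on the
estimate alone and one computation handles both tails. Second, a long run
necessarily returns a large estimate.

\section{Bounding error and sample size via a potential function}

Let $V$ be a set of unknown finite cardinality $n\ge 1$, let
$\epsilon,\delta\in(0,1)$, and let successive calls to \rs($V$) yield
independent uniform elements of $V$. We recall the algorithm of~\cite{BPP15} and
its guarantee.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[h!]
\caption{\cardest($V,\epsilon,\delta$)}
\begin{algorithmic}[1]
\State $k \gets \big\lceil \frac{2+4.4\epsilon}{\epsilon^2}\ln\frac{3}{\delta}\big\rceil$
\State $S\gets\emptyset$, \ $w\gets 0$, \ $r\gets 0$
\While{$r<k$}
  \State $w\gets w+|S|$
  \State $v\gets \rs(V)$
  \State \textbf{if} $v\in S$ \textbf{then} $r\gets r+1$
         \textbf{else} $S\gets S\cup\{v\}$
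\EndWhile
\State \textbf{return} $\hat n = w/k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{BPP15}, Theorem 1]
\label{thm:main}
With probability greater than $1-\delta$, a run of
\cardest$(V,\epsilon,\delta)$ both satisfies
$(1-\epsilon)n\le\hat n\le(1+\epsilon)n$ and draws at most
$\min(n,2\lceil\sqrt{kn}\,\rceil)+k$ samples.
\end{theorem}

\begin{proof}
Each iteration increases exactly one of $|S|$ and $r$ by $1$. The algorithm
therefore halts, with $r=k$, after exactly $d+k$ samples, where $d\le n$ is the
final size of $S$.

We begin with the error. Choose a sign, and set
\[
x=1\pm\epsilon,\qquad \lambda=1-\frac1x,\qquad
\Phi=(1-\lambda)^{r}\,e^{\lambda w/n}.
\]
The potential $\Phi$ is positive, and initially equals $1$. An iteration that
starts with $|S|=pn$ multiplies $\Phi$ by $e^{\lambda p}$ and, with probability
$p$, also by $1-\lambda$. Given the earlier samples, the expected multiplier is
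thus
\[
(1-\lambda p)\,e^{\lambda p}\le e^{-\lambda p}\,e^{\lambda p}=1 .
\]
Keep $\Phi$ unchanged once the algorithm has halted. Then $\E[\Phi]$ does not
increase in any of the first $n+k$ steps, so the final value $\Phi^*$ satisfies
$\E[\Phi^*]\le1$.

Let $B$ be the event $\hat n\ge xn$ if $x=1+\epsilon$, and the event
$\hat n\le xn$ if $x=1-\epsilon$. Since $\lambda$ has the sign of $x-1$, in both
cases $B$ implies $\lambda\hat n/n\ge\lambda x=x-1$. At the end $r=k$ and
$w=k\hat n$, so on $B$ we have
\[
\frac{\ln\Phi^*}{k}
=\frac{\lambda\hat n}{n}-\ln x
\;\ge\; x-1-\ln x
=\int_0^\epsilon\frac{t\,dt}{1\pm t}
\;>\;\frac{\epsilon^2}{2(1+\epsilon)} .
\]
Markov's inequality gives
$\Pr[B]<\exp\big(-k\epsilon^2/(2+2\epsilon)\big)$, and adding over the two signs
yields
\begin{equation}
\label{eq:tail}
\Pr\big[\,|\hat n-n|\ge\epsilon n\,\big]
<2\exp\Big(-\frac{k\epsilon^2}{2+2\epsilon}\Big)\le\delta .
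\end{equation}

It remains to count the samples. The size of $S$ grows from $0$ in unit steps,
and the last iteration, being a repeat, starts with $|S|=d$. Hence each of
$1,\dots,d$ is added to $w$ at least once, and in every run
\[
k\hat n=w\ge 1+\dots+d>d^2/2 .
\]
Whenever $|\hat n-n|<\epsilon n$ we have $\hat n<2n$, and so $d<2\sqrt{kn}$. As
$d\le n$ too, every such run draws $d+k\le\min(n,2\sqrt{kn})+k$ samples.
\end{proof}

The value of $k$ enters only in the last inequality of~\eqref{eq:tail}.
Theorem~\ref{thm:main} therefore also holds with the smaller threshold
$k=\big\lceil\frac{2+2\epsilon}{\epsilon^2}\ln\frac{2}{\delta}\big\rceil$.

\begin{thebibliography}{9}
\bibitem{Freedman73}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{The Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

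\end{document}
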